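# An Optimal Ordered Contention Resolution Scheme for Bipartite Matchings, with Patience Constraints on One Side

Claude

*Autonomous unpublished manuscript*

**Abstract.** In stochastic matching, edges exist independently with known probabilities, and an edge that is probed and found to exist must be matched. A long line of work rounds the standard linear relaxation of this problem by ordered contention resolution. We determine exactly how well this can be done on bipartite graphs in which at most one side has patience constraints. For every feasible solution of the relaxation, we give an algorithm that matches every edge with probability at least $1-\ln(2-1/e)\approx 0.5101$ times its fractional value. No larger constant is possible. The algorithm works online when one side (the one with patience constraints, if any) arrives in random order, and it runs in polynomial time at an arbitrarily small loss. The previous guarantees against this relaxation were $0.426$ with one-sided patience and $0.478$ without patience. The optimal constant had been attained only as all edge values tend to zero. Our scheme also improves on the $0.509$ of Nuti and Vondrák for bipartite contention resolution with all active edges visible in advance.

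## 1. Introduction

An instance of offline stochastic matching is a graph whose edges have weights $w_e$ and are *active* independently with probabilities $p_e$. An algorithm may *probe* an edge between two unmatched vertices. If the edge is active, it enters the matching permanently. The goal is a matching of large expected weight.

Bansal et al. [2] introduced a linear program which assigns each edge a probing probability $y_e$ and enforces all constraints in expectation only. Brubach et al. [4] showed that rounding this program is a form of *ordered contention resolution*: the algorithm should probe every edge with probability at least $c\cdot y_e$. The basic question is how large $c$ can be. We answer it for bipartite graphs with patience constraints on at most one side. Three features of the setting matter for comparisons with earlier work.

**Patience constraints.** A vertex of patience $\ell$ tolerates at most $\ell$ probes. Our graphs have sides $U$ and $V$, with arbitrary patiences on $U$ and infinite patiences on $V$. We call this *one-sided patience*. It models customers who will look at only a few items, and it includes the case of no patience constraints.

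**Probing orders.** An *ordered* scheme chooses its probing order, possibly adaptively. Our algorithm needs less freedom. The vertices of $U$ may arrive in uniformly random order, with the edges of each probed on its arrival. The instance is known in advance.

**Edge values.** Most of the difficulty comes from correlations between the events that different vertices are still unmatched. These fade when all the values $p_ey_e$ tend to zero. We make no assumption on these values.

### 1.1. Summary of Results

Throughout, let $\gamma:=1-\ln(2-1/e)\approx0.5101$.

**Result 1.** *On bipartite graphs with one-sided patience, every feasible solution of the standard relaxation can be rounded so that each edge $e$ is matched with probability at least $\gamma\,p_ey_e$. The guarantee $\gamma-\varepsilon$ is attained in time polynomial in the input size and $1/\varepsilon$.*

With one-sided patience, the previous guarantee against this relaxation was **0.426**, due to Pollner et al. [17]. Without patience, the **0.432** of [4] was raised on bipartite graphs to **0.456** in [17], and then to **0.478** by MacRury, Ma and Grammel [15]. All of these schemes process the *edges* in random order, where $1/2$ cannot be exceeded [15]. Ma, MacRury and Nuti [13] attained $\gamma$ with a chosen order, even on general graphs, but only in the limit of vanishing edge values.

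They also showed that adaptively ordered schemes cannot beat $\gamma$. We include a short proof of that bound on complete bipartite graphs. Together with Result 1, it gives the following.

**Result 2.** *On bipartite graphs with one-sided patience, the worst-case ratio between the optimal probing algorithm and the standard relaxation is exactly $\gamma$. The same holds without patience constraints.*

Thus the worst case is unaffected by large edge values or by patience constraints on one side. It is also unaffected by replacing a fully adaptive order with random vertex arrivals.

**Corollary 1.** *The optimal balancedness of an Ordered Contention Resolution Scheme for the bipartite matching polytope is $\gamma$.*

**Corollary 2.** *The bipartite matching polytope has a $\gamma$-balanced offline Contention Resolution Scheme.*

An offline scheme sees all active edges before it selects any. To our knowledge, the best previous offline guarantee for arbitrary bipartite fractional matchings was the **0.509** of Nuti and Vondrák [16]. The known upper bound is about $0.544$, by a theorem of Karp and Sipser [12].

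All of our guarantees are measured against the standard relaxation. Against the optimal probing algorithm, which is a smaller benchmark, configuration programs give $1-1/e$ under one-sided patience [3, 7]. Whether $\gamma$ is attainable on general graphs, or with patience constraints on both sides, remains open.

### 1.2. Description of Techniques

**A target rate for every edge.** Give the vertices of $U$ uniform arrival times in $[0,1]$. Suppose that the vertices of $V$ were free independently with probability $q$. An arriving vertex could then serve each of its edges at $1-e^{-q}$ times its value. This suggests the equation $q'=-(1-e^{-q})$, whose solution falls from $1$ to $1-\gamma$.

Fata, Ma and Simchi-Levi [9], building on the attenuation framework of [6], obtained the same constant in an online model with i.i.d. arrivals. As in those works and in [8, 14], we attenuate so that no edge exceeds its target rate. The problem is to show that the targets remain attainable despite correlations. Since $\gamma$ is optimal, we cannot give up any part of the constant to do so.

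**Linear rules turn the process into an epidemic.** An arriving vertex will match each free neighbor with a probability that is an *affine* function of which other neighbors are free. A vertex of $V$ is then matched either spontaneously or because one specific vertex was matched earlier. The matched vertices form a forest of causes. The van den Berg–Kesten–Reimer inequality bounds each covariance by the probability that two vertices lie in the same tree. A path count in the style of Aizenman and Newman [1] turns this into an operator-norm bound.

**Priorities move slack to the edges that need it.** At a vertex with edge values $x_i$, correlations cost a multiple of $\sum_ix_i^2$. Large values also create slack of the same order, for two reasons. A large edge wastes less probability than many small ones, and an edge never blocks itself. We show that the slack always exceeds the cost. The two may fall on different edges, so we redistribute the slack by choosing a priority between each pair of edges. The max-flow min-cut theorem shows that suitable priorities exist.

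**Patience.** Patience enters only when a single arrival is implemented. There we use the analysis of dependent rounding on a star from [4, Section 4].

### 1.3. Roadmap

Section 2 fixes notation and states the tools we use. Section 3 proves Result 1. Section 4 proves the upper bound and deduces Result 2 and the corollaries.

## 2. Notation and Preliminaries

Let $G=(U\cup V,E)$ be bipartite, with patience $\ell_u\in\mathbb N\cup\{\infty\}$ for $u\in U$. We write $i,j,k$ for vertices of $V$, and $\delta(v)$ for the set of edges at a vertex $v$. The standard relaxation is

$$
\mathsf{LP}:=\max\sum_{e}w_ex_e\quad\text{subject to}\quad
\begin{cases}
\sum_{e\in\delta(v)}x_e\le1 & \forall v\in U\cup V,\\
\sum_{e\in\delta(u)}y_e\le \ell_u & \forall u\in U,\\
x_e=p_ey_e,\quad 0\le y_e\le1 & \forall e\in E.
\end{cases}\tag{1}
$$

Its value is at least the expected weight $\mathsf{OPT}$ of the optimal probing algorithm [2]. We set $x_{ui}=y_{ui}=0$ for non-edges. When $u$ is fixed, we abbreviate $x_{ui},y_{ui},p_{ui}$ to $x_i,y_i,p_i$, and write $x(S)=\sum_{i\in S}x_i$.

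**Definition 1 (Ordered Contention Resolution Scheme).** A fractional matching $x$ is given, and each edge $e$ is active independently with probability $x_e$. The scheme inspects the edges in an adaptively chosen order. It must accept or discard each active edge immediately, and the accepted edges must form a matching. The scheme is *$c$-balanced* if it accepts each edge $e$ with probability at least $c\,x_e$.

We use two published results.

**Dependent rounding [10].** If $y\in[0,1]^V$ and $\sum_iy_i\le\ell$ for an integer $\ell$, there is a random set $Q\subseteq V$ with $|Q|\le\ell$ such that $\Pr[Q\cap S=\emptyset]\le\prod_{i\in S}(1-y_i)$ for every $S$.

**The van den Berg–Kesten–Reimer (BKR) inequality [18].** In a finite product probability space, let $A\,\square\,B$ be the event that there are two disjoint sets of coordinates whose realized values force $A$ and $B$, respectively. Then $\Pr[A\,\square\,B]\le\Pr[A]\Pr[B]$.

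**The target rates.** For $t\in[0,1]$, define

$$q(t):=\ln\bigl(1+(e-1)e^{-t}\bigr),\qquad \rho(t):=1-e^{-q(t)}.$$

Then $q(0)=1$ and $q'=-\rho$. Hence $\int_0^t\rho=1-q(t)$ and $\int_0^1\rho=\gamma$.

The function $h(Y):=(1-e^{-Y})/Y=\int_0^1e^{-Ys}\,ds$ is convex. Let $Y\mapsto\alpha(t)-\beta(t)Y$ be its tangent line at $q(t)$. Suppressing $t$, we have

$$
h(Y)\ge\alpha-\beta Y,\qquad \alpha\le1,\qquad \alpha q-\beta q^2=\rho,\qquad \alpha-2\beta q=e^{-q}.\tag{2}
$$

The last identity follows by differentiating $Yh(Y)=1-e^{-Y}$.

Since $\beta=\int_0^1se^{-qs}ds$ and $e^q\beta=\int_0^1se^{q(1-s)}ds$, both $\beta$ and $e^{-q}/\beta$ increase with $t$. The derivative of $\alpha-2\beta$ with respect to $q$ is $(2-q)h''(q)>0$, so $\alpha-2\beta$ decreases with $t$. We record some values, rounded to the digits shown.

| $t$ | 0 | 0.25 | 0.5 | 0.75 | 0.9 | 1 |
|---|---|---|---|---|---|---|
| $q$ | 1 | 0.8494 | 0.7140 | 0.5942 | 0.5298 | 0.4899 |
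| $\beta$ | 0.2642 | 0.2898 | 0.3152 | 0.3399 | 0.3540 | 0.3632 |
| $\alpha-2\beta$ | 0.3679 | 0.3404 | 0.3094 | 0.2762 | 0.2558 | 0.2422 |
| $e^{-q}/\beta$ | 1.392 | 1.476 | 1.554 | 1.624 | 1.663 | 1.687 |

In particular, for $t\in[0,1)$,

$$
2\beta(t)<0.73,\qquad \alpha(t)-2\beta(t)>\sigma(t):=0.33-0.03\lfloor4t\rfloor.\tag{3}
$$

## 3. Algorithm and Analysis for Result 1

Fix a feasible solution of (1). We prove the following theorem.

**Theorem 1 (corresponds to Result 1).** *Let $G$ be bipartite with one-sided patience. There is a probing algorithm which processes $U$ in uniformly random order and matches each edge $e$ with probability at least $\gamma x_e$. For every $\varepsilon>0$, there is such an algorithm with guarantee $(\gamma-\varepsilon)x_e$ that runs in time polynomial in the input size and $1/\varepsilon$.*

### 3.1. Description of Algorithm and Linear Rules

**Definition 2 (Linear rule).** A *linear rule* for $u\in U$ at time $t$ consists of *priorities* $\varphi_{ij}\in[0,1]$ for $i\ne j$, with $\varphi_{ij}+\varphi_{ji}=1$, and *attenuation factors* $\lambda_i\in[0,1]$. For a set $R\subseteq V$ of free vertices and $i\in R$, let

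$$
\overline m_i(R):=x_i\Bigl(\alpha-\frac{\beta x_i}{3}-2\beta\sum_{j\in R\setminus\{i\}}\varphi_{ij}x_j\Bigr),\qquad
m_i(R):=(1-\lambda_i)\,\sigma x_i+\lambda_i\,\overline m_i(R).
$$

Both quantities are $0$ for $i\notin R$. The rule prescribes that $u$ be matched to $i$ with probability $m_i(R)$.

Informally, $\varphi_{ij}$ is the extent to which $i$ yields to $j$. By (3), $\sigma x_i\le m_i(R)\le\overline m_i(R)\le x_i$ for $i\in R$. The next two lemmas show that every linear rule can be carried out by probing.

**Lemma 1.** *For every $u\in U$, every time $t$ and every $S\subseteq V$,*

$$
f(S):=\alpha\,x(S)-\beta\,x(S)^2+\frac{2\beta}{3}\sum_{i\in S}x_i^2\ \le\ 1-\prod_{i\in S}(1-x_i).
$$

*Proof.* Let $Y=x(S)$, which we may assume lies in $(0,1]$. Let $a=\sum_{i\in S}x_i^2/Y$, so that $a\le Y$.

Comparing the power series of the logarithms gives $1-z\le e^{-z}(1-z)^{z/2}$ for $z\in[0,1]$. By the weighted AM–GM inequality, and then by concavity of $r\mapsto r^Y$,

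$$
\prod_{i\in S}(1-x_i)\le e^{-Y}(1-a)^{Y/2}\le e^{-Y}\bigl(1-Y(1-\sqrt{1-a})\bigr).
$$

Since $1-\sqrt{1-a}\ge a/2+a^2/8$, we obtain

$$
1-\prod_{i\in S}(1-x_i)\ge Y\Bigl(h(Y)+e^{-Y}\Bigl(\frac a2+\frac{a^2}8\Bigr)\Bigr).\tag{4}
$$

Put $d=2a/3$. Using $e^z-1\le z+\frac23z^2$ on $[0,\frac23]$, we get

$$
\begin{aligned}
e^Y\bigl(h(Y-d)-h(Y)\bigr)&=\int_0^1e^{Y(1-s)}(e^{ds}-1)\,ds\\
&\le(e-2)d+\tfrac23(2e-5)d^2\ \le\ 0.479a+0.130a^2\ \le\ \frac a2+\frac{a^2}8 .
\end{aligned}
$$

So the right side of (4) is at least $Yh(Y-d)$. By (2), this is at least $Y(\alpha-\beta(Y-d))=f(S)$. ∎

**Lemma 2.** *For every linear rule for $u$ and every $R\subseteq V$, there is a randomized way of making at most $\ell_u$ probes that matches $u$ to each $i\in R$ with probability exactly $m_i(R)$. For rational data, it can be found in polynomial time.*

*Proof.* Consider a sequence of at most $\ell_u$ edges from $u$ to $R$, probed in order until one succeeds. It gives a vector of matching probabilities in $\mathbb R^R$. Let $\mathcal P$ be the convex hull of all these vectors. We must show that $m(R)\in\mathcal P$.

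Since $\varphi_{ij}+\varphi_{ji}=1$, every $S\subseteq R$ satisfies

$$
\sum_{i\in S}m_i(R)\le\sum_{i\in S}\overline m_i(S)=f(S)\le1-\prod_{i\in S}(1-x_i).\tag{5}
$$

Take any $c\in\mathbb R^R$. Following [4], draw $Q$ by dependent rounding of $(y_i)$. If $\ell_u=\infty$, let $Q$ contain all neighbors of $u$. Probe the neighbors $i\in Q\cap R$ with $c_i>0$, in decreasing order of $c_i$.

For $\theta>0$, let $S_\theta=\{i\in R:c_i>\theta\}$. The vertex $u$ is matched into $S_\theta$ unless $Q$ misses every active neighbor in $S_\theta$. Conditioning on the active edges shows that this exception has probability at most $\prod_{i\in S_\theta}(1-p_iy_i)$. By (5), the expected $c$-value obtained is at least

$$\int_0^\infty\sum_{i\in S_\theta}m_i(R)\,d\theta\ \ge\ \sum_{i\in R}c_im_i(R).$$

Hence no hyperplane separates $m(R)$ from $\mathcal P$.

Linear functions can be maximized over $\mathcal P$ in polynomial time, as in [5]. Exchanging adjacent probes shows that some optimal sequence is sorted by $c_i$. A dynamic program over the position and the remaining patience then finds one. By the equivalence of optimization and separation, any rational point of $\mathcal P$ can be decomposed into vertices in polynomial time [11]. ∎

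A *schedule* assigns a linear rule to each $u\in U$ at each time. Our schedules are piecewise constant. We divide $[0,1)$ into $N$ equal *slots*, where $N$ is a multiple of $4$. Throughout a slot, $u$ uses one rule, defined at the starting time of that slot.

> **Algorithm 1.**
> 1. Compute a schedule, as described in Section 3.3.
> 2. Draw independent uniform arrival times $\tau_u\in[0,1)$ for $u\in U$.
> 3. Process $U$ in order of arrival. When $u$ arrives and $R$ is the set of free vertices of $V$, use Lemma 2 to carry out the rule of $u$ for time $\tau_u$.

If $U$ arrives online in random order, we draw $|U|$ uniform times, sort them, and assign them to the arrivals in turn.

### 3.2. Analysis of the Linear Rules

Let $R_t$ be the set of vertices of $V$ that are free just before time $t$. Let $R^{-u}_t$ be the same set when $u$ is deleted and all other vertices keep their rules. Given $\tau_u=t$, the set that $u$ sees is distributed as $R_t^{-u}$. Therefore

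$$
\Pr[(u,i)\text{ is matched}]=\int_0^1\mu_{ui}(t)\,dt,\qquad\text{where }\ \mu_{ui}(t):=\mathbb E\bigl[m_i(R_t^{-u})\bigr],\tag{6}
$$

and $m$ is the rule of $u$ for time $t$.

Call a schedule *conservative up to $t$* if $\mu_{ui}(s)\le\rho(s)x_{ui}$ for all $u$, all $i$ and all $s<t$. We will show that, after any such history, all target rates can be met at time $t$.

#### 3.2.1. An equivalent process of marks

For $i\in R$, the rule of $u$ at time $s$ can be rewritten as

$$m_i(R)=a^u_i(s)+\sum_{j\notin R}b^u_{ij}(s),$$

where $a^u_i=m_i(V)$, $b^u_{ij}=2\beta\lambda_i\varphi_{ij}x_{ui}x_{uj}$ and $b_{ii}^u=0$. By (2) and (3),

$$
a^u_i(s)\ge\sigma(s)x_{ui},\qquad b^u_{ij}(s)+b^u_{ji}(s)\le0.73\,x_{ui}x_{uj},\qquad a^u_i(s)+\sum_jb^u_{ij}(s)\le x_{ui}.\tag{7}
$$

Let each $u$, given $\tau_u=s$, independently draw *at most one mark*:

- a *direct mark* with target $i$, with probability $a_i^u(s)$;
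- a *conditional mark* with target $i$ and source $j$, with probability $b_{ij}^u(s)$.

By (7), these probabilities sum to at most $1$. At time $\tau_u$, the mark matches its target if the target is free and, for a conditional mark, the source is already matched.

This process has the same transition probabilities as Algorithm 1, so we analyze it instead. A vertex $i$ is matched before $t$ exactly when there is a *chain* for $i$. By this we mean a sequence of marks with increasing times below $t$, in which the first mark is direct, each later mark has the preceding target as its source, and the last target is $i$. In particular, deleting vertices of $U$ can only enlarge the set of free vertices.

**Lemma 3.** *Suppose that the schedule is conservative up to $t$.*

*(a) For $s\le t$, each $i\in V$ is matched before $s$ with probability at most $1-q(s)$. This remains true after any set of vertices of $U$ is deleted.*

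*(b) For all $u$ and $i$, $\ \Pr[i\in R_t^{-u}]\ge q(t)\bigl(1+x_{ui}\int_0^t\sigma\bigr)$.*

*Proof.* The probability in (a) is $\sum_u\int_0^s\mu_{ui}\le\int_0^s\rho=1-q(s)$, and deletions cannot increase it.

For (b), the event $i\in R_t$ requires that $i\in R_t^{-u}$. It also requires that $u$ place no direct mark on $i$ before $t$. These two events are independent, so (a) and (7) give

$$q(t)\le\Pr[i\in R^{-u}_t]\Bigl(1-x_{ui}\int_0^t\sigma\Bigr).$$

Now use $1/(1-z)\ge1+z$. ∎

#### 3.2.2. Bounding the correlations

**Lemma 4.** *Suppose that the schedule is conservative up to $t$. Fix $u\in U$, and let $I_i$ be the indicator of $i\in R_t^{-u}$. For every nonnegative $\theta\in\mathbb R^V$,*

$$\sum_{i\ne j}\theta_i\theta_j\operatorname{Cov}(I_i,I_j)\le0.266\,\|\theta\|_2^2 ,$$

*where the sum is over ordered pairs.*

*Proof.* We work in the process without $u$, up to time $t$. If a vertex is matched by a conditional mark, call the source of that mark its *parent*. Parents are matched before their children, so the matched vertices form a forest. Write $i\sim j$ if $i$ and $j$ are both matched and lie in the same tree.

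*Step 1: covariances come from shared trees.* Let $D_i$ be the event that $i$ is matched. The pairs (arrival time, mark) of the vertices of $U$ are independent coordinates. The coordinates of a chain for $i$ force $D_i$.

Suppose that $i$ and $j$ are matched and lie in different trees. The paths from their roots then give two chains with no common mark. Each vertex of $U$ has at most one mark, so these chains use disjoint coordinates. The BKR inequality gives

$$
\operatorname{Cov}(I_i,I_j)=\Pr[D_i\cap D_j]-\Pr[D_i]\Pr[D_j]\le\Pr[i\sim j].\tag{8}
$$

To apply the inequality on a finite space, record only whether each arrival time is below $t$ and which of $L$ equal intervals contains it. This determines all chains unless two times share an interval. That exception has vanishing probability as $L\to\infty$.

*Step 2: counting paths.* A *route* from $k$ to $i$ is a sequence of conditional marks with increasing times below $t$. Its first source is $k$, each later source is the preceding target, and its last target is $i$. The empty sequence counts as a route from $i$ to itself.

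Define the nonnegative matrices

$$
B_{ij}(s):=\sum_{u'\ne u}b^{u'}_{ij}(s),\qquad
T(s):=\mathrm{Id}+\sum_{r\ge1}\ \int_{s<s_1<\dots<s_r<t}B(s_r)\cdots B(s_1)\,ds_1\cdots ds_r .
$$

Suppose that $i\ne j$ and $i\sim j$, and let $k$ be their lowest common ancestor. There are routes from $k$ to $i$ and from $k$ to $j$, not both empty, whose marks all belong to distinct vertices of $U$. Moreover, $k$ is matched before the earliest time $s_0$ on these routes.

We bound the expected number of such configurations. Fix the owners, times, sources and targets of all the marks on the two routes. The owners are distinct, so the joint density of these marks is the product of the corresponding numbers $b$.

Given these marks, none of their owners arrives before $s_0$. Whether $k$ is matched before $s_0$ is therefore decided in the process with the owners deleted. By Lemma 3(a), it has probability at most

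$$1-q(s_0)=\int_0^t\rho(s)\,\mathbf 1[s<s_0]\,ds .$$

Now sum over $k$ and over the pairs of routes. Dropping the requirement of distinct owners only increases the sum. For fixed $s$, the routes from $k$ to $i$ with all times above $s$ then contribute $T_{ik}(s)$. Hence

$$
\Pr[i\sim j]\le\int_0^t\rho(s)\sum_kT_{ik}(s)T_{jk}(s)\,ds .
$$

Multiply by $\theta_i\theta_j$ and sum over $i\ne j$. Since $T_{ii}\ge1$, the omitted diagonal terms total at least $\|\theta\|_2^2$. With (8), this yields

$$
\sum_{i\ne j}\theta_i\theta_j\operatorname{Cov}(I_i,I_j)\le\int_0^t\rho(s)\Bigl(\|T(s)^{\top}\theta\|_2^2-\|\theta\|_2^2\Bigr)ds.\tag{9}
$$

*Step 3: the operator norm.* By (7) and the degree constraints in (1), every row of $B+B^\top$ has sum at most $0.73$. This matrix is symmetric and nonnegative, so its operator norm is at most $0.73$.

For a vector $\xi_0$, the vector $T(s)\xi_0$ is the value at time $t$ of the solution of $\xi'=B\xi$ with $\xi(s)=\xi_0$. Along this solution,

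$$(\|\xi\|_2^2)'=\xi^\top(B+B^\top)\xi\le0.73\,\|\xi\|_2^2 .$$

Thus $\|T(s)^\top\|^2=\|T(s)\|^2\le e^{0.73(t-s)}$.

Finally, $\rho'=-\rho(1-\rho)$ and $0.387\le\rho\le0.633$, so $\rho(s)\le0.633-0.23s$. The right side of (9) is therefore at most $\|\theta\|_2^2$ times

$$
\int_0^1(0.633-0.23s)\bigl(e^{0.73(1-s)}-1\bigr)\,ds=0.2652\ldots<0.266 .\qquad∎
$$

#### 3.2.3. The targets can always be met

**Lemma 5.** *Suppose that the schedule is conservative up to $t<1$. For each $u\in U$, there are priorities at time $t$ such that $\mathbb E[\overline m_i(R_t^{-u})]\ge\rho(t)x_{ui}$ for all $i\in V$.*

*Proof.* Write $R=R_t^{-u}$, $P_i=\Pr[i\in R]$ and $P_{ij}=\Pr[i,j\in R]$. Set

$$K_i:=P_ix_i\Bigl(\alpha-\frac{\beta x_i}3\Bigr)-\rho x_i,\qquad L_{ij}:=2\beta x_ix_jP_{ij}.$$

We need $\sum_{j\ne i}\varphi_{ij}L_{ij}\le K_i$ for every $i$. In other words, the load $L_{ij}$ of each unordered pair must be divided between $i$ and $j$ within the capacities $K_i$.

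By the max-flow min-cut theorem, this is possible if $\sum_{\{i,j\}\subseteq S}L_{ij}\le\sum_{i\in S}K_i$ for every $S\subseteq V$. The singleton cases say that the capacities are nonnegative. In terms of the function $f$ of Lemma 1, the condition is

$$
\mathbb E[f(S\cap R)]\ge\rho\,x(S)\qquad\forall S\subseteq V.\tag{10}
$$

Fix $S$. Let $X=\sum_{i\in S}x_i^2\le1$, let $M=\sum_{i\in S}x_iP_i\le 1$, and let $g(z)=\alpha z-\beta z^2$. Substituting $P_{ij}=P_iP_j+\operatorname{Cov}(I_i,I_j)$ gives

$$
\mathbb E[f(S\cap R)]=g(M)+\beta\sum_{i\in S}x_i^2P_i\Bigl(P_i-\frac13\Bigr)-\beta\sum_{\substack{i,j\in S\\ i\ne j}}x_ix_j\operatorname{Cov}(I_i,I_j).\tag{11}
$$

Choose any $\Delta$ with $0\le\Delta\le q(t)\int_0^t\sigma$. By Lemma 3(b), $M\ge q\,x(S)+\Delta X$. The function $g$ is concave with $g(0)=0$, and it is increasing on $[0,1]$ by (3). Using (2),

$$
\begin{aligned}
g(M)&\ge g\bigl(q\,x(S)\bigr)+\Delta X\bigl(\alpha-2\beta q\,x(S)-\beta\Delta X\bigr)\\
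&\ge\rho\,x(S)+\Delta X\bigl(e^{-q}-\beta\Delta\bigr).
\end{aligned}
$$

Also $P_i\ge q>1/3$, so $P_i(P_i-\frac13)\ge q(q-\frac13)$. Applying Lemma 4 to the last term of (11), we obtain

$$
\mathbb E[f(S\cap R)]-\rho\,x(S)\ \ge\ \beta X\Bigl[\,q\Bigl(q-\frac13\Bigr)+\Delta\Bigl(\frac{e^{-q}}\beta-\Delta\Bigr)-0.266\Bigr].\tag{12}
$$

It remains to choose $\Delta$ so that the first two terms in the bracket sum to at least $0.266$. The following table does this on four intervals. Each bound is taken at an endpoint of the interval, using the monotonicity statements of Section 2.

| $t$ | $q\ge$ | $\int_0^t\sigma\ge$ | $\Delta$ | $e^{-q}/\beta\ge$ | sum of the two terms $\ge$ |
|---|---|---|---|---|---|
| $[0,\,0.5]$ | 0.714 | 0 | 0 | 1.39 | 0.271 |
| $[0.5,\,0.75]$ | 0.594 | 0.1575 | 0.090 | 1.55 | 0.285 |
| $[0.75,\,0.9]$ | 0.529 | 0.225 | 0.115 | 1.62 | 0.276 |
| $[0.9,\,1)$ | 0.489 | 0.261 | 0.127 | 1.66 | 0.270 |

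So the right side of (12) is nonnegative, which proves (10). ∎

### 3.3. Computing the Schedule

Lemma 5 assumes only *upper* bounds on the earlier rates. We can therefore aim slightly below the targets, and estimation errors will not accumulate.

*Proof of Theorem 1.* Fix a rational $\varepsilon\in(0,0.01]$. Let $N$ be the least multiple of $4$ with $N\ge|U|/\varepsilon$. We construct the schedule one slot at a time, maintaining

$$
(\rho(s)-6\varepsilon)\,x_{ui}\le\mu_{ui}(s)\le\rho(s)\,x_{ui}\tag{13}
$$

for all $u$, all $i$ and all times $s$ in the completed slots.

Suppose that (13) holds before the slot starting at $t$, and fix $u$. Simulate the process without $u$ up to time $t$, and let $\widehat{\mathbb E}$ denote the empirical average over the runs. By Hoeffding's inequality, polynomially many runs estimate every $P_i$ and $P_{ij}$ within $\varepsilon/2$, except with probability $\varepsilon/(N|U|)$. When these estimates are accurate, (7) shows that every linear rule satisfies

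$$\bigl|\widehat{\mathbb E}[m_i]-\mathbb E[m_i]\bigr|\le\varepsilon x_i .$$

Choose a rational $r\in[\rho(t)-4\varepsilon,\rho(t)-3\varepsilon]$. By Lemma 5, some priorities satisfy $\widehat{\mathbb E}[\overline m_i]\ge rx_i$ for all $i$. We find them by linear programming.

At $\lambda_i=0$ we have $\widehat{\mathbb E}[m_i]\le0.33x_i\le rx_i$. Hence we can choose $\lambda_i\in[0,1]$ so that $\widehat{\mathbb E}[m_i]=rx_i$. This is the rule of $u$ for the slot.

For $s$ in the slot, the sets $R_s^{-u}$ and $R_t^{-u}$ agree unless some vertex arrives during the slot. That event has probability at most $|U|/N\le\varepsilon$. Since $0\le m_i\le x_i$, it follows that $|\mu_{ui}(s)-rx_i|\le2\varepsilon x_i$. As $\rho(t)-\varepsilon\le\rho(s)\le\rho(t)$, the invariant (13) extends to this slot.

To keep all data rational, we round $\alpha$ down and $\beta$ up by at most $\varepsilon/100$. This only decreases $f$, so Lemma 2 still applies. It preserves (3) and (7). It changes each $\overline m_i$ by less than $\varepsilon x_i$, which the choice of $r$ allows for.

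All estimates are accurate with probability at least $1-\varepsilon$. If one of the linear programs is infeasible, the algorithm makes no probes. By (6) and (13), every edge is matched with probability at least

$$(1-\varepsilon)(\gamma-6\varepsilon)x_e\ge(\gamma-7\varepsilon)x_e.$$

Rescaling $\varepsilon$ gives the polynomial-time statement.

For the exact statement, note that a fixed instance has finitely many deterministic algorithms for random vertex arrivals. The achievable vectors of matching probabilities therefore form a polytope. Our algorithm is one of these randomized algorithms, because the sorted arrival times are independent of the arrival order. So, for every $\varepsilon$, the polytope contains a vector that dominates $(\gamma-7\varepsilon)x$. By compactness, it contains one that dominates $\gamma x$. ∎

## 4. Analysis for Result 2

The upper bound of $\gamma$ for adaptively ordered schemes is due to Ma, MacRury and Nuti [13]. We give a self-contained proof on bipartite instances.

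**Theorem 2.** *Consider $K_{n,n}$ with unit weights, no patience constraints, and $p_e=p:=1/n$ for all $e$. Then $\mathsf{LP}=n$ and $\mathsf{OPT}\le(\gamma+o(1))n$.*

At any point of an execution, let $M$ be the number of matched edges. Let $H$ be the graph of unprobed edges between unmatched vertices. Let $Z(H)$ be the probability that a random vertex set, containing each vertex independently with probability $p$, spans no edge of $H$.

**Lemma 6.** *Under any probing algorithm, $(1-p)^MZ(H)$ is a submartingale.*

*Proof.* Suppose that $e=(u,i)$ is probed. We must show that

$$
Z(H)\le(1-p)Z(H-e)+p(1-p)Z(H-u-i).\tag{14}
$$

Condition on the part $A$ of the random set that lies outside $\{u,i\}$. If $A$ spans an edge, all three terms vanish. Otherwise, let $a$ and $b$ be the indicators that $u$ and $i$, respectively, have no neighbor in $A$.

The conditional value of $Z(H)$ is then $z:=(1-p)^2+p(1-p)(a+b)$. That of $Z(H-e)$ is $z+p^2ab$, and that of $Z(H-u-i)$ is $1$. The right side of (14) exceeds the left side by $p^2(1-p)(1-a)(1-b)\ge0$. ∎

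*Proof of Theorem 2.* Setting every $y_e=1$ shows that $\mathsf{LP}=n$. Let $M^*$ be the final matching size under an optimal algorithm. By Lemma 6 and $Z\le1$,

$$
\mathbb E\bigl[e^{-M^*/n}\bigr]\ge\mathbb E\bigl[(1-p)^{M^*}\bigr]\ge Z(K_{n,n})=2(1-p)^n-(1-p)^{2n}.\tag{15}
$$

The right side tends to $2/e-1/e^2=e^{-\gamma}$.

We next show that $M^*$ is concentrated. Under the optimal algorithm, $M+\mathsf{OPT}(H)$ is a martingale. When $e=(u,i)$ is probed, its two possible new values differ by

$$1+\mathsf{OPT}(H-u-i)-\mathsf{OPT}(H-e).$$

Deleting a vertex lowers $\mathsf{OPT}$ by an amount in $[0,1]$, since probes at that vertex can be simulated with private coins. The displayed difference therefore lies in $[-1,1]$. Each probe contributes conditional variance at most $p$, so $\operatorname{Var}(M^*)\le n^2p=n$.

The function $e^{-z}$ is $1$-Lipschitz on $[0,\infty)$. Hence (15) gives

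$$e^{-\mathsf{OPT}/n}\ge\mathbb E\bigl[e^{-M^*/n}\bigr]-n^{-1/2}\ge e^{-\gamma}-o(1).\qquad∎$$

*Proof of Result 2 and Corollaries 1 and 2.* Theorem 1, applied to an optimal solution of (1), gives $\mathsf{OPT}\ge\gamma\cdot\mathsf{LP}$. Theorem 2 shows that this constant is best possible, even without patience constraints.

Given a bipartite fractional matching $x$, apply Theorem 1 with $p_e=x_e$, $y_e=1$ and infinite patiences. The result is a $\gamma$-balanced ordered scheme, and it can also be run offline.

Conversely, any ordered scheme yields a probing algorithm with the same output distribution. Before inspecting an edge, decide whether the scheme would accept it if it were active. If so, probe it. If not, simulate its status with a private coin. By Theorem 2, no ordered scheme is $c$-balanced for any $c>\gamma$. ∎
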